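# Lower bounds for PDE characterizations of smooth functions computed by neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functions that a feedforward network computes, with arbitrary weights and arbitrary smooth activations, obey algebraic partial differential equations (PDEs) determined by the architecture. Filom, Kording and Farhoodi conjectured that one finite system of algebraic PDEs and differential inequalities always characterizes the generic computable function. We disprove this with a residual network of six neurons.

The natural repair is to allow a union of several systems, and we show that its cost is exponential. There are networks with three hidden layers and $O(k)$ connections that need $(3/2)^k$ systems. Others of the same size need an inequality, or an equation, in which a single monomial carries $2^k$ differentiations. These bounds hold whatever non-vanishing conditions are imposed and whatever order of derivatives is allowed. They come from a construction that embeds an arbitrary semi-algebraic set stably in the functional space of a network. For the networks involved we also prove singly exponential upper bounds.

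## 1. Introduction

### 1.1. Motivation

Given an architecture and a smooth function, one would like to decide whether the former computes the latter without searching for weights and activations. Filom, Kording and Farhoodi [FKF] proposed to read the answer from the partial derivatives of the function. They proved that every network with at least two inputs imposes algebraic PDEs on its outputs. They also conjectured that a finite list of equations and inequalities is necessary and sufficient, once a degenerate case has been set aside. This article asks how simple such a test can be. The following example shows the obstacle.

**Example 1.1.** Consider the network with inputs $x_1,\dots,x_6,t$ and six neurons that computes
$$
\begin{aligned}
y_i&=f_i\big(\ell_i(x_i,t)\big)\qquad(1\le i\le4),\\
y_5&=g\big(\ell_5(x_1,\dots,x_5,y_1,\dots,y_4)\big),\\
F&=h\big(\ell_6(x_5,x_6,t,y_1,\dots,y_5)\big).
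\end{aligned}\tag{1.1}
$$
The $\ell_i$ are arbitrary linear forms, and $f_i,g,h$ are arbitrary smooth functions. For $\theta\in\mathbb R^4$ with non-zero entries, put $y_i=f_i(x_i+t)$ and
$$
F_\theta=h\Big(x_6+g\big(x_5+t+\textstyle\sum_{i=1}^4 y_i\big)-\sum_{i=1}^4(i\,y_i+\theta_ix_i)\Big).\tag{1.2}
$$
This formula uses five connections that (1.1) lacks: $t$ enters $g$ directly, and $x_1,\dots,x_4$ enter $h$ directly.

One can try to cancel them by moving linear terms out of the activations. Write $f_i(s)=\tilde f_i(s)+c_is$ and $g(s)=\tilde g(s)+\lambda s$. The five unwanted weights become $1+\sum c_i$ and $(\lambda-i)c_i-\theta_i$. They can all be made zero exactly when
$$
Q_\theta(\lambda)=\prod_{i=1}^4(\lambda-i)+\sum_{i=1}^4\theta_i\prod_{j\ne i}(\lambda-j)\tag{1.3}
$$
has a real root. We shall see that, when $h',g'',f_i''$ do not vanish, there is no other way to bring $F_\theta$ into the form (1.1).

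A product of two real quadratics has a real root when the first discriminant *or* the second is non-negative. No list of simultaneous polynomial inequalities expresses this alternative, even after a hypersurface is discarded.

### 1.2. Statements of main results

**Terminology 1.2.**

- A **network** is a finite directed acyclic graph. Its sources are the **inputs** $x_i$, its other vertices are **neurons**, and its edges are **connections**. Every neuron has a path to the output neuron $o$. Connections may skip layers, as they do in [FKF, Example 1.1, Terminology 1.3, Theorem 1.13].
- **Parameters** consist of real matrices $W,B$, supported on the connections, and a smooth activation $\sigma_v$ for each neuron. They define
$$z=Wy+Bx,\qquad y_v=\sigma_v(z_v),\qquad F=y_o.$$
Biases are absorbed in the activations. A germ at $0$ is **computable** if it arises in this way. By translation, the choice of base point is immaterial.
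- A **differential polynomial** $P$ is a real polynomial in finitely many derivatives $F_{\mathbf x^\alpha}$. We write $P[F]$ for its value on $F$. Its **total order** is the maximum of $|\alpha_1|+\dots+|\alpha_d|$ over its monomials $F_{\mathbf x^{\alpha_1}}\cdots F_{\mathbf x^{\alpha_d}}$. This is at most its degree times its order.
- A **system** is a finite list of equations $\Phi=0$ and inequalities $\Theta>0$ in differential polynomials. A germ satisfies it if all of them hold near $0$.
- A **characterization** of a network consists of a differential polynomial $\Psi$ and systems $\Sigma_1,\dots,\Sigma_M$ with two properties. Some computable germ has $\Psi[F](0)\ne0$. A germ with $\Psi[F](0)\neq0$ is computable if and only if it satisfies at least one $\Sigma_j$.

Several non-vanishing conditions can be multiplied into one. The central conjecture of [FKF] therefore contains the following assertion.

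**Conjecture 1.3** ([FKF, Conjecture 1.9]). *Every network with at least two inputs has a characterization with $M=1$.*

**Theorem 1.4.** *The network (1.1) has no characterization with $M=1$. Hence Conjecture 1.3 is false.*

One may weaken the conjecture by allowing any finite $M$, which amounts to allowing alternatives between conditions. The next theorem limits what the weaker statement can deliver.

**Theorem 1.5.** *For every $k\ge1$ there are networks $\mathcal N_k,\mathcal N_k',\mathcal N_k''$ with three hidden layers, $O(k)$ connections, and respectively $12k+1$, $4k+5$ and $4k+2$ neurons, such that:*

*(a) every characterization of $\mathcal N_k$ has at least $(3/2)^k$ systems;*

*(b) every characterization of $\mathcal N_k'$ contains an inequality of total order at least $2^k$;*

*(c) every characterization of $\mathcal N_k''$ contains an equation of total order at least $2^k$.*

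Parts (a) and (b) are instances of a universality phenomenon. Call a subset of $\mathbb R^m$ **basic** if it has the form $\{p_1>0,\dots,p_l>0\}$ for non-zero polynomials $p_j$. Say that two sets agree **generically** if they agree outside the zero set of a non-zero polynomial.

**Theorem 1.6.** *For every semi-algebraic set $S\subseteq\mathbb R^m$ there is a network with three hidden layers and the following property. If the network has a characterization by $M$ systems whose inequalities have total order at most $d$, then $S$ agrees generically with a union of at most $M$ basic sets defined by polynomials of degree at most $d$.*

All these networks belong to a class for which characterizations do exist.

**Terminology 1.7.** A network $\mathcal K$ is **saturated** if two conditions hold.

- Whenever $a\to u$ and $u\to v$ are connections, so is $a\to v$. The neurons are then partially ordered, with $u<v$ meaning $u\to v$.
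- Each neuron $v$ has a **marker**: an input $x_v$ connected exactly to the neurons $w\ge v$.

A **pruning** $\mathcal K\setminus Z$ is obtained by deleting a set $Z$ of connections from inputs to neurons, none of the form $x_v\to v$.

**Theorem 1.8.** *A saturated network with $E$ connections has a characterization with $M=1$ and no inequalities. Each of its prunings has a characterization in which $M$ and all total orders are at most $2^{E^{O(1)}}$.*

The networks of Theorem 1.5 are prunings with $E=O(k)$. Within this class, the lower bounds are thus optimal up to a polynomial in the exponent.

The paper [FKF] also treats a second regime, in which a node may apply any smooth function of fewer variables than $F$ has. Question 2 in its §7 asks whether inequalities can be dispensed with there. They cannot.

**Proposition 1.9.** *Every characterization of the smooth superpositions*
$$
F(x_1,x_2,s,t)=g\big(f_1(u_1(x_1,x_2),s),\,f_2(u_2(x_1,x_2),s),\,t\big)\tag{1.4}
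$$
*contains an inequality.*

### 1.3. Related work

Necessary and sufficient PDEs for particular superpositions go back to Buck [Buc], and trees with distinct inputs were treated in [FFJK]. The closest work is [FKF], which verifies the conjecture for several families. Its Example 3.14 shows that an inequality may be needed, by contrasting the wave equation with Laplace's equation. Our proof of Proposition 1.9 adapts that contrast. We know of no earlier counterexample to the conjecture, and of no earlier superpolynomial lower bound for these characterizations. For polynomial activations, the functional space is semi-algebraic and is studied in [KTB].

The substitution in Example 1.1 is the *loop transformation* of control theory [DV], which has been applied to neural networks in [YSJA]. We prove that, together with rescalings and translations, it accounts for all representations of a generic function on a saturated network. For a fixed activation, the corresponding identifiability problem is studied in [Fef, VB], and for polynomial residual networks in [DMK]. Whether a skip connection can be absorbed when the activation is fixed is the subject of [MK].

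Theorem 1.6 is in the tradition of Mnëv's universality theorem [Mn]. Polynomial systems have been encoded in the training of networks on finite data sets [AKM, BHJMW]. Those reductions fix the activation and choose special data. Here the activations are free, and a non-vanishing condition may discard any special family of functions. The encoding must therefore survive a perturbation of all parameters.

To count systems we use Bröcker's method of fans [Brö, ABR], in an elementary form that we prove in full. It leads to a covering problem for cosets, of the kind studied in [CS].

### 1.4. Outline of the paper

In §2 we determine when a function of a saturated network is computable by a pruning, and we prove Theorem 1.8. In §3 we pass from characterizations of networks to descriptions of semi-algebraic sets, and we prove Theorem 1.4 and Proposition 1.9. Theorems 1.5 and 1.6 are proved in §4. Concluding remarks and questions occupy §§5–6. Three lemmas are proved in Appendix A.

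## 2. Existence of PDE characterizations

Let $\mathcal K$ be saturated. Write $\partial_u=\partial/\partial x_u$, and let $B_{vu}$ be the weight from the marker $x_u$ to $v$. For each neuron $u\ne o$, fix a neuron $u^+$ that is minimal among those strictly above $u$. The functions $z_w,y_w$ are independent of $x_u$ unless $w\ge u$. Therefore
$$
\partial_uz_u=B_{uu},\qquad \partial_uz_{u^+}=W_{u^+u}B_{uu}\,\sigma_u'(z_u)+B_{u^+u}.\tag{2.1}
$$

For any diagonal matrix $C=\operatorname{diag}(c_v)$, the matrix $WC$ is nilpotent, and $z=Wy+Bx$ can be rewritten as
$$
z=(I-WC)^{-1}W\,(y-Cz)+(I-WC)^{-1}B\,x.\tag{2.2}
$$
An entry of $(I-WC)^{-1}W$ or $(I-WC)^{-1}B$ is a sum over the directed paths joining the two vertices. Each path contributes the product of its weights and of the $c_u$ at its interior vertices. By saturation, both matrices are supported on the connections of $\mathcal K$.

We now recover the neurons from the output. For an arbitrary germ $F$, define functions and 1-forms from the top down by
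$$
\phi_o=F,\qquad \omega_v=\frac{d\phi_v}{\partial_v\phi_v},\qquad \phi_u=\omega_{u^+}(\partial_u),\qquad \eta_u=\phi_u\,\omega_u\quad(u\ne o).\tag{2.3}
$$
Call $F$ **regular** if the successive denominators $\partial_v\phi_v$ are non-zero at $0$. Call parameters **non-degenerate** if all $B_{vv}$, all $W_{u^+u}$, the number $\sigma_o'(z_o(0))$, and the numbers $\sigma_u''(z_u(0))$ for $u\neq o$ are non-zero.

**Lemma 2.1.** *Let $(W,B,\sigma)$ compute $F$ on $\mathcal K$. Then $F$ is regular if and only if the parameters are non-degenerate. In that case there are constants $\rho_u\ne0$ and $\gamma_u$ with*
$$
\omega_v=dz_v/B_{vv},\qquad \eta_u=\rho_u\,(dy_u-\gamma_u\,dz_u).\tag{2.4}
$$
*Moreover, for any constants $c_u$, the forms $dy_u-c_u\,dz_u$ ($u\ne o$) and $dx_i$ are then linearly independent over $\mathbb R$.*

*Proof.* We have $\partial_o\phi_o=B_{oo}\sigma_o'(z_o)$. If this is non-zero, then $\omega_o=dz_o/B_{oo}$. Suppose that $\omega_v=dz_v/B_{vv}$ for $v=u^+$. By (2.1),
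$$
\phi_u=\frac{W_{vu}B_{uu}\,\sigma_u'(z_u)+B_{vu}}{B_{vv}},\qquad
\partial_u\phi_u=\frac{W_{vu}B_{uu}^2\,\sigma_u''(z_u)}{B_{vv}}.
$$
If the last quantity is non-zero, then $\omega_u=dz_u/B_{uu}$, and $\eta_u$ has the stated form with $\rho_u=W_{vu}/B_{vv}$. Downward induction gives the equivalence and (2.4).

Suppose that $\sum_{u\ne o}\mu_u(y_u-c_uz_u)$ is an affine function of $x$, and let $u$ be maximal with $\mu_u\ne0$. Applying $\partial_u^2$ gives $\mu_uB_{uu}^2\sigma_u''(z_u)=0$, a contradiction. ∎

The next proposition reduces a question about unknown smooth functions to finitely many real unknowns.

**Proposition 2.2.** *Let $F$ be computed on $\mathcal K$ by non-degenerate parameters $(W,B,\sigma)$. Then $F$ is computable by $\mathcal K\setminus Z$ if and only if some real diagonal matrix $C$ satisfies*
$$
\big[(I-WC)^{-1}B\big]_{vi}=0\qquad\text{for every connection }x_i\to v\text{ in }Z.\tag{2.5}
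$$

*Proof.* Suppose that $C$ solves (2.5). Column $o$ of $W$ is zero, so we may take $c_o=0$. By (2.2), the weights $(I-WC)^{-1}W$ and $(I-WC)^{-1}B$ and the activations $s\mapsto\sigma_v(s)-c_vs$ produce the same functions $z_v$ and the same output. They use no connection of $Z$.

Conversely, let $(\tilde W,\tilde B,\tilde\sigma)$ compute $F$ on $\mathcal K\setminus Z$, and regard these as parameters on $\mathcal K$. Since $F$ is regular, they too are non-degenerate. The forms in (2.4) depend only on $F$. Comparing their two expressions gives
$$d\tilde z=D\,dz,\qquad d\tilde y=D'(dy-C\,dz)$$
for constant real diagonal matrices $C,D,D'$, with $D$ and $D'$ invertible. At the output we take $D'_{oo}=1$ and $c_o=0$. Hence
$$D\,dz=\tilde WD'(dy-C\,dz)+\tilde B\,dx.$$
Compare this with the differential of (2.2). Column $o$ of both $W$ and $\tilde W$ vanishes, so the independence in Lemma 2.1 gives $\tilde B=D(I-WC)^{-1}B$. Since $\tilde B$ vanishes on $Z$, we obtain (2.5). ∎

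*Proof of Theorem 1.8.* We claim that a regular germ is computable by $\mathcal K$ if and only if each $\omega_v$ is closed and
$$
\omega_v=\sum_{u<v}\bar W_{vu}\,\eta_u+\sum_{x_i\to v}\bar B_{vi}\,dx_i\tag{2.6}
$$
for some constants $\bar W_{vu},\bar B_{vi}$.

Necessity follows from (2.4) and from (2.2) with $c_u=\gamma_u$. For sufficiency, let $\zeta_v$ be the primitive of $\omega_v$ that vanishes at $0$. Then $\partial_v\zeta_v=1$, and $d\phi_v$ is a multiple of $d\zeta_v$. So $\phi_v=h_v(\zeta_v)$ near $0$ for a smooth $h_v$. Put $\sigma_o=h_o$, and put $\sigma_u(s)=\int_0^sh_u$ for $u\neq o$. Integrating (2.6) gives $\zeta=\bar W\sigma(\zeta)+\bar Bx$. Thus $(\bar W,\bar B,\sigma)$ computes $F$, and the claim follows.

The constants can be eliminated. For a regular computable germ, $\eta_u(\partial_u)=\phi_u$, and $\eta_w(\partial_u)=0$ unless $w\ge u$. Hence (2.6) forces
$$
\begin{aligned}
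\bar W_{vu}\,\partial_u\phi_u&=\partial_u\big(\omega_v(\partial_u)\big)-\sum_{u<w<v}\bar W_{vw}\,\partial_u\big(\eta_w(\partial_u)\big),\\
\bar B_{vi}&=\Big(\omega_v-\sum_{u<v}\bar W_{vu}\eta_u\Big)(\partial_i).
\end{aligned}
$$
Use these formulas to define $\bar W$ and $\bar B$ recursively for every regular germ. Their entries are rational expressions in the derivatives of $F$. Computability now says that the $\omega_v$ are closed, that $\bar W$ and $\bar B$ are constant, and that $\bar B$ vanishes off the connections.

Keep all fractions unreduced, and let $\Psi$ be the product of the numerators of the $\partial_v\phi_v$. Every denominator that occurs is a product of these numerators, and $\Psi[F](0)\ne0$ is equivalent to regularity. Clearing denominators gives the required system of equations. Both $\mathcal K$ and its prunings admit non-degenerate parameters, so the non-vanishing condition is not vacuous.

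For $\mathcal K\setminus Z$, Proposition 2.2 adds one condition: (2.5) must be solvable for the weights $(\bar W,\bar B)$. This is an existential formula in which the number of variables, the number of polynomials and their degrees are $O(E)$. Any such formula is equivalent to a disjunction of $2^{E^{O(1)}}$ conjunctions of conditions $p=0$ and $p>0$, of degree $2^{E^{O(1)}}$. (This is quantifier elimination [BPR, Theorem 14.16], followed by listing the realizable sign conditions, whose number is bounded in [BPR, Chapter 7].)

Substitute the expressions for $\bar W,\bar B$ and clear denominators by even powers. These expressions are built from $F$ by $E^{O(1)}$ arithmetic operations and differentiations. Each operation raises the largest total order of a numerator or denominator from $d$ to at most $2d+1$. The bound follows. ∎

**Remark 2.3.** With three hidden layers, this construction uses derivatives of order at most six. The order alone therefore does not detect the growth in Theorem 1.5, which is why we measure total order.

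## 3. Toy examples

We first set up two tools. Fix a pruning $\mathcal N=\mathcal K\setminus Z$. Write a weight vector of $\mathcal K$ as $\mathbf w=(w,\tau)$, where $w$ lists the weights of $\mathcal N$ and $\tau\in\mathbb R^Z$ lists the weights on the deleted connections. Call $\mathbf w$ **solvable** if (2.5) has a real solution.

For $r\ge2$, let $\mathcal A$ be the space of tuples $\sigma$ of polynomials of degree at most $r$ with $\sigma_u(0)=0$ for $u\ne o$. Let $F_{\mathbf w,\sigma}$ be the function computed on $\mathcal K$ by $\mathbf w$ and $\sigma\in\mathcal A$. Here $z(0)=0$, so non-degeneracy is the non-vanishing of a product of coordinates of $(\mathbf w,\sigma)$. For a differential polynomial $P$ of order at most $r$, put
$$\widehat P(\mathbf w,\sigma)=P[F_{\mathbf w,\sigma}](0).$$
When a characterization is given, we take $r$ at least as large as all the orders in it.

**Lemma 3.1.**

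*(i) $\widehat P$ is a polynomial whose degree in $\tau$ is at most the total order of $P$.*

*(ii) If $\widehat P\equiv0$, then $P[F]\equiv0$ for every $F$ computed by $\mathcal K$.*

*(iii) If $P[F](0)\ne0$ for some $F$ computed by $\mathcal N$, then $\widehat P$ does not vanish identically on $\{\tau=0\}$.*

**Definition 3.2.** The pruning $\mathcal N$ **encodes** $S\subseteq\mathbb R^m$ if there are a linear map $L:\mathbb R^m\to\mathbb R^Z$, a non-zero polynomial $\Delta$, and non-empty open sets $U_1,U_2,\dots$ of weight vectors of $\mathcal K$ with the following property. For each $\theta$ with $\Delta(\theta)\ne0$, for all sufficiently large $\nu$, and for all $(w,\tau)\in U_\nu$,
$$(w,\tau+L\theta)\text{ is solvable}\iff\theta\in S.$$

Because the sets $U_\nu$ are open, no non-vanishing condition can remove the encoding.

**Proposition 3.3.** *Suppose that $\mathcal N$ encodes $S$ and has a characterization by $M$ systems whose inequalities have total order at most $d$. Then $S$ agrees generically with a union of at most $M$ basic sets defined by polynomials of degree at most $d$.*

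*Proof.* Let $\Pi(\mathbf w,\sigma)$ be the product of $\widehat\Psi$, of the coordinates that express non-degeneracy, and of all those $\widehat\Phi$ and $\widehat\Theta$ from the systems that are not identically zero. By Lemma 3.1(iii), $\Pi\not\equiv0$.

Discard each system that has an equation with $\widehat\Phi\not\equiv0$ or an inequality with $\widehat\Theta\equiv0$. Such a system fails wherever $\Pi\ne0$. The equations of the remaining systems hold for every $F_{\mathbf w,\sigma}$, by Lemma 3.1(ii). Thus, wherever $\Pi\ne0$, Proposition 2.2 gives
$$
\mathbf w\text{ is solvable}\iff\text{some remaining system has all its }\widehat\Theta(\mathbf w,\sigma)>0.\tag{3.1}
$$

For each $\nu$, choose $(w_\nu,\tau_\nu,\sigma_\nu)\in U_\nu\times\mathcal A$ at which $\Pi\ne0$. Let $R$ be $\Pi$ or one of the remaining $\widehat\Theta$. The polynomials
$$R_\nu(\theta)=R(w_\nu,\tau_\nu+L\theta,\sigma_\nu)$$
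are non-zero and have bounded degree. Divide each by the Euclidean norm of its coefficient vector. Along a subsequence, for every $R$, they converge to a non-zero polynomial $R_\infty$. By Lemma 3.1(i), $\deg\widehat\Theta_\infty\le d$.

Fix $\theta$ outside the zeros of $\Delta$ and of all the $R_\infty$. For large $\nu$ in the subsequence, $R_\nu(\theta)$ has the sign of $R_\infty(\theta)$. In particular $\Pi_\nu(\theta)\neq0$, so (3.1) applies. By Definition 3.2, $\theta\in S$ exactly when some remaining system has all its $\widehat\Theta_\infty(\theta)>0$. ∎

**Lemma 3.4.** *If the set*
$$T_k=\{\theta\in\mathbb R^{2k}:\ \theta_{2i-1}>0\text{ or }\theta_{2i}>0\text{ for each }i\le k\}$$
*agrees generically with a union of $M$ basic sets, then $M\ge(3/2)^k$.*

Lemmas 3.1 and 3.4 are proved in Appendix A.

### 3.1. A network with six neurons

*Proof of Theorem 1.4.* Let $\mathcal K$ have neurons $1,\dots,6$, ordered by $i<5<6$ for $i\le4$. Its inputs are the six markers and an input $t$ connected to every neuron. The network (1.1) is $\mathcal K\setminus Z$, where $Z$ consists of $t\to5$ and the connections $x_i\to6$ for $i\le4$. With $\lambda=c_5$, the equations (2.5) read
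$$
c_i\,\alpha_i(\lambda)=\beta_i(\lambda)\quad(i\le4),\qquad B_{5t}+\sum_{i\le4}W_{5i}B_{it}\,c_i=0,
$$
where
$$\alpha_i=B_{ii}(W_{6i}+\lambda W_{65}W_{5i}),\qquad \beta_i=-B_{6i}-\lambda W_{65}B_{5i}.$$
Every real solution gives a real root of
$$Q=B_{5t}\prod_i\alpha_i+\sum_iW_{5i}B_{it}\,\beta_i\prod_{j\ne i}\alpha_j.$$
Conversely, every real root of $Q$ at which no $\alpha_i$ vanishes gives a solution.

Let $\mathbf w_\theta$ be the weight vector in (1.2). It depends on $\theta$ only through the deleted weights $B_{6i}=-\theta_i$, and this defines $L$. At $\mathbf w_\theta$ we have $\alpha_i=\lambda-i$ and $Q=Q_\theta$. By Lagrange interpolation, $\theta\mapsto Q_\theta$ is an affine bijection from $\mathbb R^4$ onto the monic real quartics. Hence
$$\Delta=\theta_1\theta_2\theta_3\theta_4\operatorname{disc}Q_\theta$$
is a non-zero polynomial.

If $\Delta(\theta)\ne0$, the roots of $Q_\theta$ are simple and different from $1,2,3,4$. For weights near $\mathbf w_\theta$, the polynomial $Q$ is then a quartic with the same number of real roots, none of which is a zero of an $\alpha_i$. Take $U_\nu$ to be the ball of radius $1/\nu$ about $\mathbf w_0$. We conclude that the network encodes the set $S$ of monic quartics with a real root.

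Suppose there is a characterization with $M=1$. By Proposition 3.3, $S$ agrees generically with a basic set. Pull this description back along the polynomial map
$$(b_1,b_2,s_1,s_2)\mapsto\big((\lambda-b_1)^2-s_1\big)\big((\lambda-b_2)^2-s_2\big).$$
The map is onto the monic real quartics, so non-zero polynomials pull back to non-zero polynomials. Fix $b_1,b_2$ for which the finitely many polynomials involved remain non-zero as polynomials in $s_1,s_2$. Then $\{s_1\ge0\text{ or }s_2\ge0\}$ agrees generically with a basic set. This contradicts Lemma 3.4 for $k=1$. ∎

**Remark 3.5.** The solvable weights in this example contain an open set. By Proposition 2.2 and Lemma 3.1(ii), the networks $\mathcal K$ and $\mathcal K\setminus Z$ therefore impose exactly the same algebraic PDEs. The first is characterized by equations alone. For the second, no finite list of additional inequalities suffices.

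### 3.2. A superposition of functions of lower arity

*Proof of Proposition 1.9.* Suppose there is a characterization without inequalities, and let $r\ge4$ bound its orders. Let $\mathcal P$ be the real vector space of tuples $(u_1,u_2,f_1,f_2,g)$ of polynomials of degree at most $r$ with $u_j(0)=f_j(0)=0$. Define $\widehat P$ on $\mathcal P$ as before. The translation and truncation argument of Lemma 3.1 shows that $\widehat\Psi\not\equiv0$, and that $\widehat P\equiv0$ implies $P[F]\equiv0$ for every superposition (1.4).

Choose a point of $\mathcal P$ at which $\widehat\Psi$ and all the non-zero $\widehat\Phi$ do not vanish. Its function satisfies some system $\Sigma$, whose equations must then all have $\widehat\Phi\equiv0$. These equations hold for every member of $\mathcal P$. Being polynomial identities, they also hold on $\mathcal P\otimes\mathbb C$.

Let $\mathcal P'\subset\mathcal P\otimes\mathbb C$ be the fixed space of the antilinear involution
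$$(u_1,u_2,f_1,f_2,g(a,b,t))\mapsto(\bar u_2,\bar u_1,\bar f_2,\bar f_1,\bar g(b,a,t)),$$
where the bar conjugates coefficients. Members of $\mathcal P'$ give real functions that satisfy $\Sigma$. Since $\mathcal P'$ spans $\mathcal P\otimes\mathbb C$, we have $\widehat\Psi\ne0$ on a dense subset of $\mathcal P'$. The functions from that subset must be computable. We now find an open subset of $\mathcal P'$ on which none is.

Put $J=(F,F_t)|_{t=0}$, and assume that its Jacobian $D_xJ$ is invertible at $0$. Then $X=(D_xJ)^{-1}J_s$ is a vector field on the $x$-plane that depends on $s$. Let $X_l=\partial_s^lX|_{s=0}$. If $F$ has a real representation (1.4), then $J$ is a function of $(f_1,f_2)$. The chain rule shows that $(u_1,u_2)$ are local coordinates and that
$$X=\sum_{j=1}^2\frac{\partial_sf_j}{\partial_{u_j}f_j}(u_j,s)\,\frac{\partial}{\partial u_j}.$$
So if a real linear combination of the $X_l$ vanishes at $0$, its linearization there has real eigenvalues.

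Consider the member of $\mathcal P'$ with
$$u_1=x_1+ix_2,\qquad f_1=u_1+s+\tfrac i2s^2+\tfrac i3s^3u_1,\qquad g=\tfrac{a+b}2+t\,\tfrac{a-b}{2i}.$$
Identifying the plane with $\mathbb C$, we find $J=f_1$, and hence $X_0=1$, $X_1=i$ and $X_2=2iu_1$. For nearby members of $\mathcal P'$, the vectors $X_0(0)$ and $X_1(0)$ remain a basis. Some combination $X_2-\mu_0X_0-\mu_1X_1$ then vanishes at $0$, and its eigenvalues are close to $\pm2i$. These functions are not computable, a contradiction. ∎

## 4. General results

### 4.1. Networks that run programs

**Terminology 4.1.** A **program** with parameters $\theta\in\mathbb R^m$ and $s$ steps has unknowns $a_1,b_1,\dots,a_s,b_s$. Step $j$ is a pair of equations of one of two kinds:
$$
\textbf{product step: }\ a_j=\Lambda_j,\ \ b_j=\Lambda_j';\qquad\qquad
\textbf{root step: }\ a_j=b_j,\ \ a_jb_j=\Lambda_j.
$$
Here $\Lambda_j$ and $\Lambda_j'$ are affine functions of $\theta$ and of the quantities $a_i,b_i,a_ib_i$ with $i<j$. A product step makes $\Lambda_j\Lambda_j'$ available to later steps. A root step makes a square root of $\Lambda_j$ available, with either sign.

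The program **accepts** $\theta$ if its equations have a real solution. We call $\theta$ **critical** if, for some root step $j$, the function $\Lambda_j$ vanishes at a real solution of the first $j-1$ steps. The program is **admissible** if some non-zero polynomial vanishes at all critical parameters.

Let $V_q$ be the set of unknowns that occur in an equation $q$. The equation has the shape
$$
\tau_q+\sum_{c\in V_q}\alpha_{qc}\,c+\sum_{j:\ a_j,b_j\in V_q}\beta_{qj}\,a_jb_j=0,\tag{4.1}
$$
where some coefficients may be zero. Only the constant terms $\tau_q$ depend on $\theta$, and they do so affinely.

**Lemma 4.2.** *Let $\theta$ be non-critical. Whether the equations (4.1) have a real solution is unchanged by any sufficiently small perturbation of the coefficients $(\tau,\alpha,\beta)$, with the sets $V_q$ kept fixed.*

The proof is in Appendix A.

**Proposition 4.3.** *The set accepted by an admissible program with $s$ steps is encoded by a pruning with $4s+1$ neurons and three hidden layers. If each equation contains $O(1)$ unknowns and each unknown occurs in $O(1)$ equations, the underlying saturated network has $O(s)$ connections.*

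*Proof.* Take one neuron for each unknown, one for each equation, and an output $o$. Order them by the transitive closure of
$$a_j<b_j,\qquad c<q\ \ (c\in V_q),\qquad q<o.$$
Give each neuron a marker. For each equation $q$, add an input $t_q$ connected to all neurons $w$ such that $w\ge c$ for some $c\in V_q$. The resulting network $\mathcal K$ is saturated. Let $Z$ consist of the connections $t_q\to q$. Under the sparsity hypothesis, every vertex has $O(1)$ outgoing connections.

An interior vertex $w$ of a path from $t_q$ to $q$ satisfies $c\le w\le c'$ for some $c,c'\in V_q$. A chain of unknowns has at most two elements, so $w\in V_q$. Denote the diagonal entries of $C$ at the neurons $a_j,b_j$ by the same letters. The equation (2.5) for $t_q\to q$ is then exactly (4.1), with
$$
\tau_q=B_{q,t_q},\qquad \alpha_{qc}=W_{qc}B_{c,t_q},\qquad \beta_{qj}=W_{qb_j}W_{b_ja_j}B_{a_j,t_q}.\tag{4.2}
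$$

The image of the continuous map (4.2) contains every coefficient vector in which all $\beta_{qj}\ne0$. To see this, put $W_{b_ja_j}=1$ for all $j$. If $a_j,b_j\in V_q$, put
$$W_{qb_j}=1,\quad B_{b_j,t_q}=\alpha_{qb_j},\quad B_{a_j,t_q}=\beta_{qj},\quad W_{qa_j}=\alpha_{qa_j}/\beta_{qj}.$$
For the other $c\in V_q$, put $W_{qc}=1$ and $B_{c,t_q}=\alpha_{qc}$. The choices for different equations involve different weights.

The image is therefore dense. Let $U_\nu$ be the preimage of the open ball of radius $1/\nu$ about the coefficient vector of the program at $\theta=0$. This set is open and non-empty. Let $L$ be the linear part of $\theta\mapsto(\tau_q)$. For $(w,\tau)\in U_\nu$, the coefficients associated with $(w,\tau+L\theta)$ lie within $1/\nu$ of those of the program at $\theta$. Lemma 4.2 and admissibility now give the property in Definition 3.2. ∎

### 4.2. Arbitrary semi-algebraic sets

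*Proof of Theorem 1.6.* Let membership in $S$ be determined by the signs of non-zero polynomials $p_1,\dots,p_l$. Product steps can evaluate any polynomial in quantities that are already available. Use them to evaluate each $p_j(\theta)$.

For each $j$, a root step with $\Lambda=1$ produces $e_j\in\{\pm1\}$. Form the product $e_jp_j(\theta)$ and apply a root step to it. When $p_j(\theta)\ne0$, this step is solvable exactly when $e_j$ is the sign of $p_j(\theta)$.

Choose a polynomial $\chi$ that equals $1$ on the vectors of $\{\pm1\}^l$ occurring as signs on $S$, and equals $-1$ on the others. Evaluate $\chi(e)$ and finish with a root step applied to it.

All critical parameters are zeros of $p_1\cdots p_l$. Off these zeros, the program accepts exactly the points of $S$. Propositions 4.3 and 3.3 complete the proof. ∎

### 4.3. Exponential lower bounds

*Proof of Theorem 1.5.* All the lists of equations below satisfy the sparsity hypothesis of Proposition 4.3.

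**(a)** For each $i\le k$, use three steps:

1. a product step with $a=\theta_{2i-1}-\theta_{2i}$ and $b=\theta_{2i-1}-\theta_{2i}$;
2. a root step applied to $ab$, which gives $a'=\pm(\theta_{2i-1}-\theta_{2i})$;
3. a root step applied to $\theta_{2i-1}+\theta_{2i}+a'$, which equals $2\theta_{2i-1}$ or $2\theta_{2i}$.

The critical parameters lie on the hyperplanes $\theta_j=0$ and $\theta_{2i-1}=\theta_{2i}$. Off these hyperplanes, the program accepts exactly the points of $T_k$. Proposition 4.3 gives a network $\mathcal N_k$ with $12k+1$ neurons. Proposition 3.3 and Lemma 3.4 give $M\ge(3/2)^k$.

**(b)** Use the $k$ product steps
$$
a_1=\theta_1,\quad b_1=\theta_1;\qquad a_j=a_{j-1}b_{j-1},\quad b_j=a_{j-1}b_{j-1}\quad(2\le j\le k),\tag{4.3}
$$
followed by a root step applied to $\theta_2-a_kb_k$. This program is admissible and accepts $S=\{\theta_2\ge\theta_1^{2^k}\}$. Its network $\mathcal N_k'$ has $4k+5$ neurons.

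Consider the basic sets that Proposition 3.3 obtains from a characterization. At each point of the curve $\theta_2=\theta_1^{2^k}$, one of their defining polynomials vanishes. Otherwise membership in their union would be constant near that point, although every neighborhood contains open subsets of both $S$ and its complement. One of these polynomials therefore has infinitely many zeros on the curve. It is divisible by $\theta_2-\theta_1^{2^k}$, so some inequality has total order at least $2^k$.

**(c)** Apply the construction in the proof of Proposition 4.3 to the $2k$ equations (4.3) and one further equation $q_*$, namely $a_kb_k=\theta_2$. The resulting pruning $\mathcal N_k''$ has $4k+2$ neurons. Write $\tau=(\tau',\tau_*)$, where $\tau_*$ belongs to $q_*$.

Assume that all entries of $w$ are non-zero. By (4.2), all $\alpha_{qc}$ and $\beta_{qj}$ are then non-zero. By induction on $j$, the first $2k$ equations determine $a_j$ and $b_j$ as polynomials in $\tau'$ of degree exactly $2^{j-1}$, without constant term. Their coefficients are Laurent polynomials in $w$. Consequently
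$$(w,\tau)\text{ is solvable}\iff\tau_*=R(w,\tau'),$$
where $R$ has degree exactly $2^k$ in $\tau'$ and $R(w,0)=0$. Let $H$ be this graph, parametrized by $(w,\tau',\sigma)$ with $\sigma\in\mathcal A$.

Suppose that all equations of some characterization have total order less than $2^k$. If $\widehat\Phi\not\equiv0$, then $\widehat\Phi$ does not vanish identically on $H$. Indeed, choose $(w,\sigma)$, with all entries of $w$ non-zero, for which $\widehat\Phi$ is a non-zero polynomial in $\tau$. If it vanished on the graph, it would be divisible by $\tau_*-R$, contrary to Lemma 3.1(i). Also, $\widehat\Psi$ does not vanish identically on $H$, by Lemma 3.1(iii) and the identity $R(w,0)=0$.

The restrictions of these polynomials to $H$ are rational functions of $(w,\tau',\sigma)$. Hence $H$ has a non-degenerate point at which $\widehat\Psi$ and all the non-zero $\widehat\Phi$ do not vanish. By Proposition 2.2, its function is computable by $\mathcal N_k''$, so it satisfies some system. Every equation of that system must have $\widehat\Phi\equiv0$.

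Now change $\tau_*$ slightly. The equations of the system still hold, by Lemma 3.1(ii). Its inequalities, the condition $\widehat\Psi\neq0$ and non-degeneracy persist by continuity. The characterization therefore declares the new function computable. But the new weights are not solvable, which contradicts Proposition 2.2. ∎

**Remark 4.4.** Every function tested in these proofs is a polynomial. The lower bounds thus remain valid for characterizations that are only required to be correct on polynomial germs.

## 5. Conclusion

When activations are arbitrary, their linear parts can be traded against the weights of skip connections. On a saturated network this trade is unrestricted, and equations alone characterize the generic output. Each deleted input connection imposes one polynomial equation on the trade. The real solvability of these equations can reproduce any semi-algebraic condition, stably under perturbation. As a result, one system of PDEs and inequalities does not suffice in general, and the number and size of the systems can grow exponentially with the network.

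## 6. Future directions

- **Restricted forms of the conjecture**
  1. *Does Conjecture 1.3 hold when connections join only consecutive layers?* Our counterexample relies on skip connections.
  2. *Does one system suffice in the regime of lower arity?* Proposition 1.9 shows only that inequalities are needed.
- **Quantitative questions**

  3. *Do the bounds of Theorem 1.5 persist with two inputs?* Our constructions use a marker for each neuron.
  4. *Can the bound of Theorem 1.8 be lowered to $2^{O(E)}$?* This would match Theorem 1.5 up to a constant in the exponent.

## Appendix A. Technical proofs

*Proof of Lemma 3.1.* We have $F_{\mathbf w,\sigma}(x)=G(Bx)$, where $G$ is a polynomial whose coefficients are polynomials in $W$ and $\sigma$. A derivative of order $|\alpha|$ at $0$ is thus homogeneous of degree $|\alpha|$ in the entries of $B$. The coordinates of $\tau$ are among these entries, which gives (i).

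Let $(\mathbf w,\sigma)$ compute $F$ near a point $p$, with smooth activations. Replace $\sigma_u(s)$ by $\sigma_u(s+z_u(p))-y_u(p)$ for $u\ne o$, and replace $\sigma_o(s)$ by $\sigma_o(s+z_o(p))$. The same weights now compute $x\mapsto F(p+x)$. Truncating the new activations to their Taylor polynomials of degree $r$ preserves all derivatives of order at most $r$ at $0$. Hence $P[F](p)=\widehat P(\mathbf w,\sigma^*)$ for some $\sigma^*\in\mathcal A$. This gives (ii) and (iii). ∎

*Proof of Lemma 3.4.* Consider the polynomials defining the basic sets, together with the polynomial defining the exceptional set. Let $D\ge2$ be an integer larger than all their degrees. For $e\in\{\pm1\}^{2k}$, substitute $\theta_j=e_j\varepsilon^{D^j}$. Distinct monomials acquire distinct powers of $\varepsilon$. For small $\varepsilon>0$, each polynomial is therefore non-zero at all these points and has the sign of its lowest term. That sign is $\pm\prod_je_j^{n_j}$.

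It follows that each basic set selects either no vectors $e$ or a coset of a subgroup of $\{\pm1\}^{2k}$. The union of these cosets is the set of $3^k$ vectors with $(e_{2i-1},e_{2i})\ne(-1,-1)$ for all $i$. The projection of one such coset to the $i$-th pair of coordinates is a proper coset in a group of order four, so it has at most two elements. Each coset thus has at most $2^k$ elements, and $M\,2^k\ge3^k$. ∎

*Proof of Lemma 4.2.* We prove the following by induction on $j$. The first $j$ steps have finitely many real solutions. After a small perturbation they have the same number, and the perturbed solutions tend to the original ones as the perturbation tends to zero.

Fix a real solution of the first $j-1$ steps, and substitute its perturbed counterpart into step $j$.

In a product step, the first equation contains $a_j$ but not $b_j$, and the second contains $b_j$ but not $a_j$. Since the sets $V_q$ are fixed, the perturbed equations are
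$$(1+o(1))\,a_j=\Lambda_j+o(1),\qquad(1+o(1))\,b_j=\Lambda_j'+o(1).$$
They have exactly one solution, and it is close to the original one.

In a root step, the perturbed equations are affine in $(a_j,b_j,a_jb_j)$ and are close to $a_j-b_j=0$ and $a_jb_j=\Lambda_j$. Row reduction turns them into the equivalent pair
$$b_j=\mu_1a_j+\mu_2,\qquad a_jb_j=\mu_3a_j+\mu_4,$$
where $(\mu_1,\mu_2,\mu_3,\mu_4)\to(1,0,0,\Lambda_j)$. Their real solutions correspond to the real roots of $\mu_1a_j^2+(\mu_2-\mu_3)a_j-\mu_4$. Since $\theta$ is not critical, $\Lambda_j\ne0$. If $\Lambda_j>0$, there are two real roots, close to $\pm\sqrt{\Lambda_j}$. If $\Lambda_j<0$, there are none. This completes the induction. ∎
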